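# A short convergence proof for the self-adaptive inertial subgradient extragradient method for monotone variational inequalities and quasi-nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorem of Tian and Tong. The problem is to find, in a real Hilbert space, a solution of a monotone Lipschitz variational inequality that is also a fixed point of a quasi-nonexpansive mapping $T$. It is assumed that such a point exists and that $I-T$ is demiclosed at zero. One inequality for a nonnegative energy replaces the usual separate arguments for boundedness, vanishing increments and convergence of distances. The proof covers relaxation parameters in $[\beta,\frac12]$ with $\beta>0$ and arbitrary inertial parameters in $[0,\alpha]$ with $\alpha<\frac13$, whereas the original theorem requires them to be non-decreasing and at most $\frac14$. We compute the step size at the extrapolated point, as the original proof does. The original algorithm is printed with the current iterate in its place, and an example shows that the theorem is false under that literal reading.

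**Keywords:** Variational inequality problem; Fixed point problem; Subgradient extragradient method; Inertial method; Self-adaptive method; Weak convergence

## 1 Introduction

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, the set $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

For an operator $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$
We write $VI(C,A)$ for its solution set and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:H\to H$. We are interested in the points of
$$\Omega:=\operatorname{Fix}(T)\cap VI(C,A).$$

When $A$ is monotone and $L$-Lipschitz continuous, the classical method for (1) is the extragradient method of Korpelevich [1], which projects onto $C$ twice per step. Censor, Gibali and Reich [2] showed that a half-space suffices for the second projection:
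$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ T_n=\{x\in H:\langle x_n-\lambda Ax_n-y_n,x-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\lambda Ay_n),\end{cases} \tag{2}$$
where $0<\lambda<1/L$. Self-adaptive step sizes, such as those of Yang, Liu and Liu [3], remove the need to know $L$.

In 2001, Alvarez and Attouch [4] applied the proximal step for a maximal monotone operator at the extrapolated point
$$w_n=x_n+\alpha_n(x_n-x_{n-1}). \tag{3}$$
They obtained weak convergence to a zero, when one exists, for step sizes bounded away from zero and non-decreasing $\alpha_n\in[0,\alpha]$ with $\alpha<\frac13$. Thong and Hieu [5] combined (2), (3) and a line search to find a point of $\Omega$. In 2019, Tian and Tong [6] used a self-adaptive step size instead of the line search. Their weak convergence result [6, Theorem 3.4] is the subject of this paper.

The main work in such proofs is the control of the inertial term. Following [4], it is usually done in three stages.

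1. An energy of the form $\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+c_n\|x_n-x_{n-1}\|^2$ is shown to decrease, using the monotonicity of $\{\alpha_n\}$.
2. This energy has a negative term, so a separate argument is used to bound it below. This gives $\sum\|x_n-x_{n-1}\|^2<\infty$.
3. A further argument on real sequences shows that $\|x_n-p\|$ converges.

This is the route of [6], and also of Alves and Marcavillaca [7]. The shortest version we know is that of Maulén, Fierro and Peypouquet [8, Lemma 2 and Theorem 4], which still has all three stages.

Here we use the energy
$$E_n=\|x_n-p\|^2+g_n,\qquad g_n=\max\{\langle x_n-x_{n-1},x_n-p\rangle,0\}+\tfrac12\|x_n-x_{n-1}\|^2 .$$
All its terms are nonnegative and it does not involve $\alpha_n$. A few lines give
$$E_{n+1}\le E_n-(1-3\alpha)g_n$$
for large $n$ and $p\in\Omega$, and this one inequality does the work of all three stages. The remainder of the proof uses only the characterization of projections and the lemmas of Minty and Opial, whose short proofs are included.

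Several ingredients are not new. The extragradient estimate (10) below is essentially that of [2], and the step size argument is that of [3, 6]. The threshold $\frac13$ and the use of positive parts go back to [4], where positive parts appear in the third stage. Non-monotone inertial parameters were already treated by Attouch and Cabot [9] for a relaxed proximal algorithm, using weights built from sums of products of the $\alpha_n$. The papers [7–9] also allow larger inertia in exchange for smaller relaxation, which we do not pursue. Our contribution is the energy $E_n$, which we have not found in the literature, and the resulting proof.

Section 2 collects the elementary tools. Section 3 states the algorithm and proves the theorem. Section 4 gives two examples, one of which explains a necessary correction to the step size printed in [6].

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the identity
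$$2\langle a-c,b-c\rangle=\|a-c\|^2+\|b-c\|^2-\|a-b\|^2,\quad a,b,c\in H, \tag{4}$$
and three textbook facts. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and for a nonempty closed convex set $K$,
$$\langle x-P_Kx,v-P_Kx\rangle\le0,\quad\forall x\in H,\ v\in K. \tag{5}$$

**Definition 2.1** For $A,T:H\to H$, we say that

(i) $A$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(ii) $A$ is $L$-Lipschitz continuous, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(iii) $T$ is quasi-nonexpansive if $\operatorname{Fix}(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$, $p\in\operatorname{Fix}(T)$;

(iv) $I-T$ is demiclosed at zero if $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$ imply $Tq=q$.

**Lemma 2.2** (Minty [10]) *If $A$ is continuous, $q\in C$, and $\langle Av,v-q\rangle\ge0$ for all $v\in C$, then $q\in VI(C,A)$.*

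*Proof* Given $x\in C$, take $v=q+t(x-q)$ with $0<t\le1$, divide by $t$, and let $t\to0$. □

**Lemma 2.3** (Opial [11]) *Let $\emptyset\ne S\subset H$. Suppose that $\|x_n-p\|$ converges for every $p\in S$ and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof* The sequence is bounded, so it suffices to show that any two weak cluster points $q,q'$ coincide. The quantity
$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. □

## 3 Main results

In this section, $A:H\to H$ is monotone and $L$-Lipschitz continuous, $T:H\to H$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $\Omega\neq\emptyset$. The parameters satisfy, for some constants $\alpha,\beta$ and all $n$,
$$0\le\alpha_n\le\alpha<\tfrac13,\qquad 0<\beta\le\beta_n\le\tfrac12. \tag{6}$$

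---

**Algorithm 1** (Algorithm 2 of [6], with the step size computed at $w_n$)

**Step 1:** Take $x_0,x_1\in H$, $\mu\in(0,1)$, $\lambda_1>0$ and $n=1$.

**Step 2:** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\lambda_nAw_n)$.

**Step 3:** Put $z_n=P_{T_n}(w_n-\lambda_nAy_n)$, where
$$T_n=\{x\in H:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\}.$$

**Step 4:** Put $x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n$ and
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n\right\},&\text{if }Aw_n\ne Ay_n,\\ \lambda_n,&\text{otherwise.}\end{cases} \tag{7}$$
Increase $n$ by one and repeat from Step 2.

---

In [6], the initial step size is called $\lambda_0$, and (7) is printed with $x_n$ in place of $w_n$. The latter is evidently a misprint. The proof of [6, Lemma 3.3] uses $\lambda_{n+1}\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$, which is what (7) provides, and Example 1 below shows that the printed version can diverge.

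The theorem rests on three lemmas, concerning the step sizes, a single iteration, and the inertial term.

**Lemma 3.1** *We have $\inf_n\lambda_n>0$, and there are $\theta\in(0,1)$ and $N\ge1$ such that*
$$\lambda_n\|Aw_n-Ay_n\|\le\theta\|w_n-y_n\|,\quad\forall n\ge N. \tag{8}$$

*Proof* The quotient in (7) is at least $\mu/L$. Thus $\{\lambda_n\}$ is non-increasing and bounded below by $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. By (7),
$$\lambda_n\|Aw_n-Ay_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|,$$
and any $\theta\in(\mu,1)$ will do. □

**Lemma 3.2** *Put $r_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2$. For all $p\in\Omega$ and $n\ge N$,*
$$2\langle x_{n+1}-w_n,x_{n+1}-p\rangle\le-\beta(1-\theta)r_n. \tag{9}$$

*Proof* By (5), $p\in C\subset T_n$. We have
$$\begin{aligned}\langle w_n-\lambda_nAy_n-z_n,\,p-z_n\rangle&\le0&&\text{by (5) for }T_n,\\ \langle w_n-\lambda_nAw_n-y_n,\,z_n-y_n\rangle&\le0&&\text{since }z_n\in T_n,\\ \lambda_n\langle Ay_n,p-y_n\rangle\le\lambda_n\langle Ap,p-y_n\rangle&\le0&&\text{by monotonicity and (1).}\end{aligned}$$
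Adding these and using (8), we get
$$\langle w_n-z_n,p-z_n\rangle+\langle w_n-y_n,z_n-y_n\rangle\le\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle\le\tfrac{\theta}{2}r_n .$$
By (4), twice the left side equals $\|z_n-p\|^2-\|w_n-p\|^2+r_n$. Since $T$ is quasi-nonexpansive, it follows that
$$\|Tz_n-p\|^2\le\|z_n-p\|^2\le\|w_n-p\|^2-(1-\theta)r_n. \tag{10}$$
Finally, $x_{n+1}-w_n=\beta_n(Tz_n-w_n)$ and $2\beta_n\le1$, so
$$\begin{aligned}2\langle x_{n+1}-w_n,x_{n+1}-p\rangle&=\beta_n\bigl(2\langle Tz_n-w_n,w_n-p\rangle+2\beta_n\|Tz_n-w_n\|^2\bigr)\\&\le\beta_n\bigl(\|Tz_n-p\|^2-\|w_n-p\|^2\bigr).\end{aligned}$$
Now (10) and $\beta_n\ge\beta$ give (9). □

The next lemma contains the simplification. It holds for any sequence in $H$.

**Lemma 3.3** *Let $p\in H$, $\{x_n\}\subset H$ and $w_n=x_n+\alpha_n(x_n-x_{n-1})$, where $0\le\alpha_n\le\alpha<\frac13$. Suppose that*
$$\langle x_{n+1}-w_n,x_{n+1}-p\rangle\le0,\quad\forall n\ge N. \tag{11}$$
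*Then $\|x_n-p\|$ converges and $x_n-x_{n-1}\to0$.*

*Proof* Put
$$d_n=x_n-x_{n-1},\qquad b_n=\max\{\langle d_n,x_n-p\rangle,0\},\qquad g_n=b_n+\tfrac12\|d_n\|^2 .$$
Let $n\ge N$. Since $x_{n+1}-w_n=d_{n+1}-\alpha_nd_n$, inequality (11) gives
$$\langle d_{n+1},x_{n+1}-p\rangle\le\alpha_n\bigl(\langle d_n,x_n-p\rangle+\langle d_n,d_{n+1}\rangle\bigr)\le\alpha g_n+\tfrac16\|d_{n+1}\|^2 .$$
The right side is nonnegative, so it also bounds $b_{n+1}$. By (4),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2b_{n+1}-\|d_{n+1}\|^2 .$$
Adding $g_{n+1}$ and using the bound on $b_{n+1}$, we obtain
$$\|x_{n+1}-p\|^2+g_{n+1}\le\|x_n-p\|^2+3b_{n+1}-\tfrac12\|d_{n+1}\|^2\le\|x_n-p\|^2+3\alpha g_n. \tag{12}$$
Thus $E_n=\|x_n-p\|^2+g_n\ge0$ satisfies $E_{n+1}\le E_n-(1-3\alpha)g_n$. Hence $E_n$ converges and $g_n\to0$, which proves both assertions. □

**Theorem 3.4** *Let $A$ be monotone and Lipschitz continuous, let $T$ be quasi-nonexpansive with $I-T$ demiclosed at zero, and let $\operatorname{Fix}(T)\cap VI(C,A)\ne\emptyset$. Under (6), the sequence $\{x_n\}$ of Algorithm 1 has a weak limit, and this limit lies in $\operatorname{Fix}(T)\cap VI(C,A)$.*

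*Proof* By Lemmas 3.2 and 3.3, $\|x_n-p\|$ converges for every $p\in\Omega$, and $x_n-x_{n-1}\to0$. Hence $\{x_n\}$ is bounded, $w_n-x_n\to0$ and $x_{n+1}-w_n\to0$. The left side of (9) therefore tends to zero, so $r_n\to0$. This gives
$$w_n-y_n\to0,\qquad z_n-y_n\to0,\qquad Tz_n-z_n=\frac{x_{n+1}-w_n}{\beta_n}+(w_n-z_n)\to0 .$$

Suppose that $x_{n_k}\rightharpoonup q$. Then $z_{n_k}\rightharpoonup q$, so $q\in\operatorname{Fix}(T)$ by demiclosedness. Also $y_{n_k}\rightharpoonup q$, so $q\in C$. For $v\in C$, monotonicity and (5) yield
$$\langle Av,v-y_n\rangle\ge\langle Ay_n,v-y_n\rangle\ge\Bigl\langle Ay_n-Aw_n+\frac{w_n-y_n}{\lambda_n},\,v-y_n\Bigr\rangle .$$
The last term tends to zero, because $w_n-y_n\to0$, $A$ is Lipschitz continuous, $\inf_n\lambda_n>0$ and $\{y_n\}$ is bounded. Passing to the limit along $n_k$ gives $\langle Av,v-q\rangle\ge0$, so $q\in VI(C,A)$ by Lemma 2.2.

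All weak cluster points of $\{x_n\}$ thus lie in $\Omega$, and Lemma 2.3 finishes the proof. □

*Remark 3.5* Theorem 3.4 of [6], with the step size (7), is the special case in which $\{\alpha_n\}$ is non-decreasing and $\alpha\le\frac14$.

*Remark 3.6* The rule (7) enters only through the conclusions of Lemma 3.1. Consequently, the theorem also holds for the rule as printed in [6] in two cases. If $\alpha_n\equiv0$, the two rules agree. If $\lambda_1L<1$, the printed rule keeps $\lambda_n$ in $[\min\{\lambda_1,\mu/L\},\lambda_1]$, and (8) holds with $\theta=\lambda_1L$.

## 4 Numerical examples

Both examples are computed exactly, and neither is used in the proof above.

*Example 1* We show that $w_n$ cannot in general be replaced by $x_n$ in (7). Take $H=\mathbb R$, $C=[-\frac43,\frac43]$ and
$$Tx=-x,\qquad Ax=\begin{cases}6(x+1),&x<-1,\\0,&|x|\le1,\\6(x-1),&x>1.\end{cases}$$
Then $A$ is monotone and $6$-Lipschitz continuous, $T$ is a linear isometry, and $\Omega=\{0\}$. Choose $\alpha_n=\frac14$, $\beta_n=\frac12$, $\mu=\frac9{10}$, $\lambda_0=\lambda_1=1$, $x_0=-1$ and $x_1=1$. All hypotheses of [6, Theorem 3.4] hold. The first iteration gives
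$$w_1=\tfrac32,\quad Aw_1=3,\quad y_1=-\tfrac43,\quad Ay_1=-2,\quad T_1=[-\tfrac43,\infty),\quad z_1=\tfrac72,\quad x_2=\tfrac34-\tfrac74=-1 .$$
The printed rule then gives
$$\lambda_2=\min\Bigl\{\frac{\mu|x_1-y_1|}{|Ax_1-Ay_1|},1\Bigr\}=\min\Bigl\{\frac{21}{20},1\Bigr\}=1 .$$
Thus $(x_1,x_2,\lambda_2)=(-x_0,-x_1,\lambda_1)$. Since $A$ and $T$ are odd and $C=-C$, induction gives $x_n=(-1)^{n+1}$, which diverges.

*Example 2* We show that the constant $\frac13$ in (6) cannot be increased. Plane rotations are a known test for such bounds; see Cortild and Peypouquet [12, Sect. 3.2]. Take $C=H=\mathbb C\cong\mathbb R^2$, $A=0$, $\beta_n=\frac12$ and $\alpha_n=\alpha\in(\frac13,1)$. Choose $\rho\in\mathbb C$ with $|\rho|=1$ and $\operatorname{Re}\rho=\frac{1-\alpha}{2\alpha}\in(0,1)$, and put
$$\sigma=(1+\alpha)\rho^{-1}-\alpha\rho^{-2}.$$
Then $\operatorname{Re}\sigma=1$. For the rotation $Tx=(\bar\sigma/\sigma)x$ we have $0\in\Omega$, and Algorithm 1 reduces to $x_{n+1}=\frac12(w_n+Tw_n)=w_n/\sigma$. Starting from $x_0=1$ and $x_1=\rho$, we get $x_n=\rho^n$, which diverges.

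## 5 Conclusion

We have proved the weak convergence theorem of Tian and Tong, with the step size computed at the extrapolated point and with their assumptions on $A$, $T$, $\Omega$ and $\{\beta_n\}$. Each iteration satisfies the inner product inequality (9), and the single estimate (12) then controls the inertial term for arbitrary $\alpha_n\in[0,\alpha]$ with $\alpha<\frac13$. Since Lemma 3.3 does not refer to the algorithm, it applies to any inertial method whose iterates satisfy (11) with parameters in this range.
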